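# Cut Width and Generalization of Split Learning with a Convex Server: Nearly Matching Bounds for Sequential and Federated Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for non-convex split learning grow exponentially with the total step size $\tau$. They also require smoothness, and they assume that client participation ignores the data. We remove these three restrictions when the server-side loss is convex in the server's own parameters. We consider Lipschitz models on unit balls, with $p$ client-side parameters, a cut of width $k$, a server of any dimension and $n$ training samples. For sequential and federated split learning we prove the generalization bound $\tilde O\big(\sqrt{(p+(k+1)\tau^2)/n}+\sqrt Q\big)$, where $Q$ is the sum of squared step sizes. The client model may be non-convex and non-smooth, and participation may depend arbitrarily on the data. The last term disappears for a smooth server with small enough steps.

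The bound is sharp up to logarithms. For $5\le k\le p$, constant step sizes and at least one effective pass over the data, both protocols attain it with uniform sampling on non-smooth instances. For smooth convex losses, we show that data-dependent client selection raises the worst-case error from $O(\tau/n)$ to $\tilde\Theta(\min\{1,\tau/\sqrt n\})$. Selecting the client with the highest loss can already give constant error by $\tau=\sqrt n$.

## 1 Introduction

In split learning, the first part of a network stays with the data holders and the second part runs on a server. The two parts communicate through the activations at the cut and their gradients. Sequential Split Learning (SSL) hands one model from client to client (Gupta & Raskar, 2018). Split Federated Learning (SFL) trains clients in parallel and averages (Thapa et al., 2022).

How long can such a model be trained before it overfits, and what role does the cut play? The manuscript *Stability and Generalization of Split Learning: Sequential and Federated*, cited here as [SGSL], studies the first question through on-average model stability. Its non-convex bounds contain exponentials of the step sizes, and it leaves the effect of the cut open. Liang et al. (2026) bring the cut into the constants. Their non-convex results require $\beta\tau$ to be small, where $\beta$ is the smoothness constant. The obstacle in both cases is that two runs on neighboring datasets can separate exponentially fast.

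We take a different route and bound how much information can be written into the server. Once the activations are given, a convex server takes only convex gradient steps. We show that its final state can then be rebuilt to accuracy $\delta$ from about $\tau^2/\delta^2$ messages, up to an error $\sqrt Q$ caused by non-smoothness. Each message consists of a sample index, a step size and $k$ activations. This holds however the messages were chosen.

The server therefore behaves like a model with about $k\tau^2$ parameters, whatever its true dimension. For small step sizes and a small client model, the worst-case overfitting time is $\sqrt{n/k}$ up to logarithms.

**Our Contributions.** Throughout, the model is Lipschitz, the parameters lie in unit balls, and the server-side loss is convex in the server's parameters.

- *A polynomial bound for non-convex split models.* Theorem 4.1 covers SSL and both variants of SFL, with any number of local steps and any heterogeneity. The client-side optimizer and the participation rule are arbitrary. Corollary 4.1 treats several cuts between segments that are affine in their own parameters, and its bound contains no parameter count.
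- *A matching lower bound.* For $5\le k\le p$, constant steps and at least one effective pass, Theorem 4.2 shows that each term is necessary for plain SSL and SFL-V1. This determines, in the worst case over Lipschitz losses, how many clients can train in parallel at no cost in generalization.
- *The price of choosing clients.* For smooth convex losses, Theorem 4.3 gives the matching lower bound for data-dependent selection. It also shows that the highest-loss rule can overfit.

Table 1: Dependence on the total step size $\tau$. Constants and logarithms are omitted.

| Result | Loss | Participation | Generalization error |
|---|---|---|---|
| Hardt et al. (2016) | convex, smooth | data-independent | $\tau/n$ |
| Bassily et al. (2020) | convex, Lipschitz | data-independent | $\tau/n+\sqrt Q$ |
| [SGSL] | non-convex, smooth | data-independent | contains exponential factors |
| Liang et al. (2026) | non-convex, smooth | data-independent | requires $\beta\tau\le c$ |
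| **Theorem 4.1** | Lipschitz, convex server | arbitrary | $\sqrt{(p+(k+1)\tau^2)/n}+\sqrt Q$ |

## 2 Related Work

**Split Learning.** Li & Lyu (2023) and Han et al. (2024) prove convergence rates for SSL and SFL. Dachille et al. (2024) and Liang et al. (2026) show that moving the cut leaves the iterates of SFL-V1 unchanged, and the latter prove the same for SSL. Our bound is consistent with this, since it may be applied at any cut behind which the loss is convex.

**Stability and Generalization.** Stability analyses of gradient methods include Hardt et al. (2016), Lei & Ying (2020) and, without smoothness, Bassily et al. (2020). For weakly convex losses, the bound of Richards & Rabbat (2021) is exponential in $\tau$ times the most negative curvature. Nikolakakis et al. (2023) treat general sampling schedules that are independent of the data. London (2017) allows adaptive sampling at a cost given by its divergence from a fixed sampling law. Loss-based client selection was analyzed for optimization by Cho et al. (2022).

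Uniform convergence fails for convex losses in high dimension (Shalev-Shwartz et al., 2010; Feldman, 2016). For particular architectures, norm-based bounds such as Bartlett et al. (2017) apply and may be better than ours.

**Techniques.** The upper bound combines Maurey's sampling argument (Pisier, 1981), sample compression (Littlestone & Warmuth, 1986) and chaining (Dudley, 1967). Randomized multilevel estimation (Rhee & Glynn, 2015) handles the averaging of local runs. The lower bounds use Feldman's (2016) maximum over nearly orthogonal vectors. They also use the idea of storing the sample in the iterate, as in Amir et al. (2021) and Schliserman et al. (2024). The term $\sqrt Q$ is known to be necessary for non-smooth convex gradient descent (Amir et al., 2021). To our knowledge, the compression of arbitrary server trajectories and the rate $\tau\sqrt{k/n}$ are new.

## 3 Preliminaries

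### 3.1 Problem Setup

There are $M$ clients. Client $m$ holds $N$ samples drawn from $\mathcal D_m$, and all $n=MN$ samples $S=(Z_1,\dots,Z_n)$ are independent. The model is $\omega=(u,v)$. The client part $u$ lies in the unit ball $\mathcal U\subset\mathbb R^p$, and the server part $v$ lies in the unit ball $\mathcal V\subset\mathbb R^d$. The loss is

$$f(\omega;z)=\ell\big(v,h(u;z);z\big),\qquad h(u;z)\in\mathbb R^k .$$

We call $k$ the *cut width*. The case $p=k=0$ is ordinary convex learning. The population and empirical risks are

$$R(\omega)=\frac1M\sum_{m=1}^M\mathbb E_{Z\sim\mathcal D_m}f(\omega;Z),\qquad R_S(\omega)=\frac1n\sum_{i=1}^nf(\omega;Z_i).$$

For an output $\hat\omega$, the generalization error is $\epsilon_{\rm gen}=\mathbb E[R(\hat\omega)-R_S(\hat\omega)]$. Training starts at $\omega=0$, and $f(0;Z)$ is assumed integrable.

### 3.2 Algorithm

**Definition 3.1 (Server schedule).** Fix deterministic budgets $s_t,q_t$ for $t=1,\dots,T$. In stage $t$ the server makes finitely many replicas of its current parameters. Each replica performs a finite sequence of steps

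$$v\leftarrow\Pi_{\mathcal V}(v-\eta g),\qquad g\in\partial_v\ell(v,a;Z_i),$$

where $a$ is the activation received from a client. The step sizes of each replica satisfy $\sum\eta\le s_t$ and $\sum\eta^2\le q_t$. The stage ends with a convex combination of the replicas. We set

$$\tau=\sum_ts_t,\qquad Q=\sum_tq_t .$$

The indices $i$, the activations, the step sizes, the subgradients, the averaging weights and the final $u\in\mathcal U$ may all depend on the whole dataset.

The *plain* protocols have $T$ rounds and a constant step size $\eta$. Each round draws $\tilde M$ clients uniformly without replacement. Each drawn client takes $K$ projected stochastic gradient steps on $(u,v)$, using uniformly drawn local samples. The last iterate is returned.

#### 3.2.1 Sequential Split Learning (SSL)

The drawn clients train one after another. There are $J=T\tilde MK$ consecutive steps, so $\tau=\eta J$ and $Q=\eta^2J$. Definition 3.1 also covers the averaged output of [SGSL]: use a single stage whose replicas are the prefixes of the run.

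#### 3.2.2 Split Federated Learning (SFL)

In SFL-V1, each drawn client trains a replica of the whole model, and the replicas are averaged with equal weights. There are $J=TK$ consecutive steps, and again $\tau=\eta J$ and $Q=\eta^2J$. In SFL-V2 the server keeps a single replica. This also fits Definition 3.1, with $\tau$ equal to the sum of all server steps.

## 4 Theoretical Analysis

Section 4.1 lists the assumptions, Section 4.2 states the results, and Section 4.3 interprets them.

### 4.1 Assumptions

Fix $L\ge1$. The symbol $\lesssim$ hides constants that depend only on $L$. The notations $\tilde O$ and $\tilde\Theta$ also hide logarithms of $n$ and $T$.

**Assumption 4.1 (Convex server).** For $\|a\|\le L$, the function $\ell(\cdot,a;z)$ is convex and $L$-Lipschitz on an open convex neighborhood of $\mathcal V$. For $v\in\mathcal V$, the function $\ell(v,\cdot;z)$ is $L$-Lipschitz on $\{\|a\|\le L\}$.

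**Assumption 4.2 (Lipschitz client).** The map $h(\cdot;z)$ is $L$-Lipschitz on $\mathcal U$, and all activations have norm at most $L$.

**Assumption 4.3 (Smooth server; optional).** On the same domain, $\nabla_v\ell$ is $\beta$-Lipschitz in $(v,a)$, and every step size is at most $2/\beta$.

*Remark 4.1.* We do not assume convexity in $u$ or $a$, and we do not assume any similarity between clients. The client may be a ReLU network. The server may be a linear head, a kernel head or a linearized network, with a convex Lipschitz loss.

### 4.2 Generalization Bounds

**Theorem 4.1 (Upper bound).** *Let Assumptions 4.1 and 4.2 hold, let $\tau\ge1$, and put $\Lambda=\log(2nT)$.*

*(i) Every server schedule satisfies*

$$|\epsilon_{\rm gen}|\lesssim\sqrt{\frac pn}+\tau\sqrt{\frac{k+1}{n}}\,\Lambda^{5/2}+\sqrt Q .$$

*(ii) Under Assumption 4.3 as well, the term $\sqrt Q$ can be deleted.*

*Proof.* See Appendix B.1. $\square$

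**Corollary 4.1 (Several cuts, no parameter count).** *Consider the network*

$$a_j=\Psi_j(a_{j-1};z)\,v_j\in\mathbb R^{k_j}\quad(j=1,\dots,r),\qquad f=\ell(v_{r+1},a_r;z),$$

*where $\Psi_1$ depends only on $z$. Suppose each matrix $\Psi_j$ is bounded by $L$ and $L$-Lipschitz in operator norm, and $\ell$ satisfies Assumption 4.1. Train all blocks on their unit balls by SSL or SFL-V1 with $\tau\ge1$. Suppose the backward pass returns cut gradients of norm at most $L^r$, as it does for differentiable networks. Then, with a constant depending only on $L$ and $r$,*

$$|\epsilon_{\rm gen}|\le C_{L,r}\Big(\tau\sqrt{(k_1+\dots+k_r)/n}\;\Lambda^{5/2}+\sqrt Q\Big).$$

*Proof.* See Appendix B.1. $\square$

**Theorem 4.2 (Lower bound).** *There are absolute constants $L_0,c>0$ with the following property. Consider plain SSL or plain SFL-V1, and suppose*

$$5\le k\le p,\qquad T\ge2,\qquad \eta\le\tfrac1{20},\qquad \tau\ge1,\qquad T\tilde M\min\{K,N\}\ge n .$$

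*Then some instance with identically distributed clients satisfies Assumptions 4.1 and 4.2 with $L=L_0$ and has*

$$\epsilon_{\rm gen}\ge c\min\Big\{1,\ \sqrt{\frac{p+k\tau^2}{n}}+\sqrt Q\Big\}.$$

*If $p=k$, one can take $h(u;z)=u$.*

*Proof.* See Appendix B.2. $\square$

The condition $T\tilde M\min\{K,N\}\ge n$ is what we mean by one effective pass. The last sentence of the theorem shows that Corollary 4.1 is also sharp for one cut.

**Corollary 4.2 (SSL versus SFL).** *Under the conditions of Theorem 4.2, let $E=T\tilde MK/n$ be the number of epochs. The worst-case errors over Assumptions 4.1 and 4.2 with $L=L_0$ are*

$$\text{SSL: }\ \tilde\Theta\Big(\min\Big\{1,\sqrt{\tfrac{p+k\tau^2}{n}}\Big\}\Big),\qquad \text{SFL-V1: }\ \tilde\Theta\Big(\min\Big\{1,\sqrt{\tfrac{p+(k+\tilde M/E)\tau^2}{n}}\Big\}\Big).$$

*Proof.* We have $Q=\tau^2/J$, with $J=En\ge n$ for SSL and $J=En/\tilde M$ for SFL-V1. Also $|\epsilon_{\rm gen}|\lesssim1$ always holds. Apply Theorems 4.1 and 4.2. $\square$

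**Theorem 4.3 (Data-dependent selection).** *Let $p=k=0$, $N=1$, $n\ge12$ and $K\ge1$. In each case below there is an instance of SSL with a constant step size that satisfies Assumptions 4.1–4.3, with $L$ and $\beta$ absolute constants.*

*(i) For every integer $1\le H\le n/12$, some selection rule has $\tau\le\sqrt H$ and $\epsilon_{\rm gen}\ge c\sqrt{H/n}$.*

*(ii) The rule that always selects the client with the highest current loss has $\epsilon_{\rm gen}\ge c$ after at most $n$ hand-offs, with $\tau\le\sqrt n$.*

*Proof.* See Appendix B.3. $\square$

### 4.3 Discussion

*Remark 4.2 (Role of the cut).* The client side costs its number of parameters. The server side costs $k\tau^2$, whatever its size. SSL and SFL-V1 have the same iterates at every cut, so for them the bound can be minimized over all cuts that satisfy the assumptions.

*Remark 4.3 (Stepsize choice).* [SGSL] favors harmonic decay because square-root decay makes its non-convex bound exponential. Under Assumptions 4.1–4.3, square-root decay gives $\tau=O(\sqrt{TK})$ for SFL-V1. Theorem 4.1(ii) then yields $\tilde O(\sqrt{(p+(k+1)TK)/n})$, for every cohort size.

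*Remark 4.4 (When to choose SSL or SFL).* Fix $\tau$ and the number of epochs. By Corollary 4.2, a cohort of $\tilde M$ parallel clients acts like $\tilde M/E$ extra cut coordinates. Parallelism is therefore free, up to logarithms, while $\tilde M\lesssim E(k+p/\tau^2)$. Given $\tau$ and $E$, the rates do not depend on $K$.

*Remark 4.5 (Participation).* For smooth convex losses, data-independent selection gives $O(\tau/n)$ by the argument of Hardt et al. (2016). Theorems 4.1(ii) and 4.3(i) show that the worst case over all selection rules is $\tilde\Theta(\min\{1,\tau/\sqrt n\})$ for $\tau\ge1$. In the non-smooth setting of Theorem 4.2, adaptive selection adds at most logarithmic factors, because the cut is already as harmful.

*Remark 4.6 (Uniform stability fails here).* Take $p=k=d=1$ and $f=-uv-zu$ with $z=\pm1$. Until it reaches the boundary, the empirical gradient flow has $u+v=\bar z\,(e^t-1)$, where $\bar z$ is the sample mean. Neighboring datasets with $\bar z=\pm1/n$ are therefore a constant distance apart at time $O(\log n)$.

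## 5 Conclusion

For Lipschitz split models with a convex server, the worst-case generalization error is set by the client size, the cut width and the step sizes. It grows polynomially with training time, under any participation rule. In the range of Theorem 4.2, the bound is sharp up to logarithms for both protocols.

**Limitation.** The upper bound needs a convex server, or the segment structure of Corollary 4.1. The lower-bound instances are artificial, and those that use the cut have a server of exponential dimension. The instances of Theorem 4.2 are not smooth, and we do not know whether $\tau\sqrt{k/n}$ is sharp when the whole loss is $O(1)$-smooth. We bound the generalization error only, and we report no experiments.

# Appendix

## A Technical Lemmas

### A.1 Compressing the server

Here $\phi$ denotes a function of the form $\ell(\cdot,a;Z_i)$, and $1\le\tau\le\sqrt n$. A move $x\to x^+$ in $\mathcal V$ is an *$\eta$-step for $\phi$* if $\|x^+-x\|\le\eta L$ and

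$$\|x^+-y\|^2\le\|x-y\|^2+2\eta\big(\phi(y)-\phi(x)\big)+\eta^2L^2\qquad\text{for all }y\in\mathcal V. \tag{1}$$

A projected subgradient step is an $\eta$-step, as one sees by expanding the square. So is the proximal step $x^+=\arg\min_{\mathcal V}\{\eta\phi+\frac12\|\cdot-x\|^2\}$. Indeed, strong convexity gives

$$\|x^+-y\|^2\le\|x-y\|^2+2\eta\big(\phi(y)-\phi(x^+)\big)-\|x^+-x\|^2 .$$

Taking $y=x$ shows $\|x^+-x\|\le\eta L$. Substituting $\phi(x^+)\ge\phi(x)-L\|x^+-x\|$ gives (1).

**Lemma A.1 (Merging steps).** *Let $x_{j-1}\to x_j$ be an $\eta_j$-step for $\phi_j$, for $j=1,\dots,m$, and let $b=\sum_j\eta_j$. Draw $j$ with probability $\eta_j/b$, and let $y\to y^+$ be a $b$-step for $\phi_j$. Then*

$$\mathbb E\|x_m-y^+\|^2\le\|x_0-y\|^2+4L^2b^2 .$$

*Proof.* Summing (1) along the $x_j$ gives

$$\|x_m-y\|^2\le\|x_0-y\|^2+2\sum_j\eta_j\big(\phi_j(y)-\phi_j(x_{j-1})\big)+L^2b^2 .$$

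Applying (1) to $y\to y^+$ with comparison point $x_m$ gives

$$\mathbb E\|y^+-x_m\|^2\le\|y-x_m\|^2+2\sum_j\eta_j\big(\phi_j(x_m)-\phi_j(y)\big)+L^2b^2 .$$

Add the two inequalities and use $\phi_j(x_m)-\phi_j(x_{j-1})\le L^2b$. $\square$

**The reference run.** Fix a dataset and an execution of the schedule. To each server step we attach a *reference step* with the same sample, activation and step size. In case (i) of Theorem 4.1 it is the proximal step. In case (ii) it is the projected gradient step itself. Both are nonexpansive maps of $\mathcal V$.

Let $\Phi_{t,\alpha}$ be the composition of the reference steps of replica $\alpha$ in stage $t$, and let $\lambda_{t,\alpha}$ be its averaging weight. Define

$$x_0=0,\qquad x_t=\Phi_t(x_{t-1}),\qquad \Phi_t=\sum_\alpha\lambda_{t,\alpha}\Phi_{t,\alpha}.$$

Each $\Phi_t$ is nonexpansive. Let $\hat v$ be the server's output. In case (ii), $x_T=\hat v$. In case (i), Lemma A.1 with $m=1$ and Jensen's inequality at each averaging give

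$$\|x_T-\hat v\|^2\le4L^2Q. \tag{2}$$

**Programs.** Put $l_*=\lceil\log_2(\tau\sqrt n)\rceil$, so that $2^{l_*}\le2n$. Put $\gamma=c_L\,n^{-9}T^{-2}$ for a small constant $c_L$. A *symbol* consists of:

- a type, proximal or gradient;
- a sample index;
- a point of a fixed $\gamma$-net of $\{\|a\|\le L\}$;
- a multiple of $\gamma$ in $[0,\tau]$.

A symbol specifies one step, and a *program* is a list of symbols. The logarithm of the number of symbols is $\lesssim(k+1)\Lambda$.

**Lemma A.2 (Short programs).** *Let $s=s_t\ge1/(nT)$. For every replica $\alpha$, every $y\in\mathcal V$ and every $0\le l\le l_*$, some program of at most $3\cdot4^l$ symbols takes $y$ to within $4Ls2^{-l}$ of $\Phi_{t,\alpha}(y)$.*

*Proof.* Let $\theta=s4^{-l}$. Each step of size above $\theta$ forms a block by itself. Group the other steps greedily into consecutive blocks. Close such a block when its total size reaches $\theta$, when a large step comes next, or when the run ends.

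At most $4^l$ blocks have total size at least $\theta$. Every other block precedes a large step or is the last block. So there are at most $3\cdot4^l$ blocks, and each grouped block has size $b\le2\theta$.

Copy the large reference steps, which does not increase the error. Replace each grouped block by one random proximal step, as in Lemma A.1. Together these replacements add at most $\sum4L^2b^2\le8L^2s\theta$ to the mean squared error.

At each step, also round the activation to the net and round the step size down. This changes $(\eta,\phi)$ to some $(\eta',\phi')$.

- By strong convexity, a proximal step moves by at most the square root of the oscillation of $\eta\phi-\eta'\phi'$ on $\mathcal V$. This is $\lesssim\sqrt{\gamma\tau}$.
- A gradient step occurs only in case (ii), where $\eta\beta\le2$. It moves by at most $(L+2)\gamma$.

By the choice of $\gamma$, these rounding errors sum to at most $Ls2^{-l}$. Minkowski's inequality bounds the root mean squared error by $(\sqrt8+1)Ls2^{-l}$. Some realization does at least as well. $\square$

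**Lemma A.3 (Compression).** *For $n^{-1/2}\le\delta\le1$ there is a finite family $\mathcal N_\delta$ of maps from datasets to $\mathcal V$, and a number $\sigma_\delta\lesssim\tau^2\Lambda^2/\delta^2$, such that:*

1. *each map depends only on a fixed set of at most $\sigma_\delta$ samples;*
2. *$\log|\mathcal N_\delta|\lesssim(k+1)\Lambda\sigma_\delta$;*
3. *for every dataset $S$ and every execution, some $e\in\mathcal N_\delta$ satisfies $\|e(S)-x_T\|\lesssim\delta$.*

*Proof.* Let $\nu=\tau(l_*+1)/\delta^2$. We build a random sequence $y_0=0,y_1,\dots,y_T$. If $s_t<1/(nT)$, set $y_t=y_{t-1}$.

Otherwise write $s=s_t$ and $y=y_{t-1}$. Let $X_{\alpha,l}$ be the endpoint of the program that Lemma A.2 provides for $(\alpha,y,l)$, and set $X_{\alpha,-1}=y$. The differences $D_{\alpha,l}=X_{\alpha,l}-X_{\alpha,l-1}$ satisfy $\|D_{\alpha,l}\|\le12Ls2^{-l}$. Draw independent Poisson variables $P_{\alpha,l}$ with means $\lambda_{t,\alpha}s\nu4^{-l}$, and set

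$$Y=y+\sum_\alpha\sum_{l=0}^{l_*}P_{\alpha,l}\,\frac{4^l}{s\nu}\,D_{\alpha,l},\qquad y_t=\Pi_{\mathcal V}(Y). \tag{3}$$

*Accuracy.* Given $y$, the mean of $Y$ is $\sum_\alpha\lambda_{t,\alpha}X_{\alpha,l_*}$. This is within $b_t=4Ls2^{-l_*}$ of $\Phi_t(y)$. The variance of $Y$ is at most

$$\sum_{\alpha,l}\lambda_{t,\alpha}s\nu4^{-l}\cdot\frac{16^l}{s^2\nu^2}\cdot144L^2s^24^{-l}=\frac{144L^2s(l_*+1)}{\nu}=:V_t .$$

For a skipped stage we may take $b_t=Ls_t$ and $V_t=0$. Since $\Phi_t$ is nonexpansive,

$$\mathbb E\|x_t-y_t\|^2\le\mathbb E\big(\|x_{t-1}-y_{t-1}\|+b_t\big)^2+V_t .$$

By induction,

$$\big(\mathbb E\|x_T-y_T\|^2\big)^{1/2}\le\sum_tb_t+\Big(\sum_tV_t\Big)^{1/2}\le\frac{5L}{\sqrt n}+12L\delta\le17L\delta .$$

*Length.* For each of the $P_{\alpha,l}$ copies in (3), record $t$, $l$ and the two programs that define $D_{\alpha,l}$. Copies whose programs are both empty are omitted. One copy has at most $6\cdot4^l$ symbols. The expected number of recorded symbols is therefore at most $6\tau\nu(l_*+1)$.

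Put $\sigma_\delta=12\tau\nu(l_*+1)$. By Markov's inequality, some realization has at most $\sigma_\delta$ symbols and error at most $34L\delta$.

*Decoding.* The record and the samples named in it determine $y_T$ through (3). The weights $\lambda_{t,\alpha}$ are not needed for this. Let $\mathcal N_\delta$ consist of the maps given by all records with at most $\sigma_\delta$ symbols. To count the records, tag each symbol with $t$, $l$ and a separator flag. This gives property 2. $\square$

### A.2 Votes and codes

A *labeled sample* is a pair $z=(g,y)$, uniform on $[H]\times\{\pm1\}$. A vector $c\in\{\pm1\}^H$ *misses* $z$ if $c_g\ne y$.

**Lemma A.4 (Majority vote).** *Take $n\ge H$ independent labeled samples and an independent random set $I\subset[n]$. Let $c_g$ be the majority label among the samples of $I$ in group $g$, with ties resolved as $+1$. Let $D$ be $1/2$ minus the fraction of all $n$ samples that $c$ misses. Then*

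$$\mathbb ED\ge\frac{\mathbb E|I|}{4n}\sqrt{\frac Hn},\qquad \mathbb E|D|\le\mathbb ED+\frac1{\sqrt n}.$$

*Proof.* We have $D=\frac1{2n}\sum_ic_{g_i}y_i$. The part outside $I$ has mean zero and expected absolute value at most $1/(2\sqrt n)$. The part inside $I$ equals $\frac1{2n}\sum_g\big|\sum_{i\in I,\,g_i=g}y_i\big|$, which is nonnegative. This proves the second claim.

Given $I$, the number $X$ of its samples in a group is binomial with mean $\lambda=|I|/H$. By Khintchine's inequality, a sum of $X$ random signs has expected absolute value at least $\sqrt{X/2}$. Hölder's inequality gives

$$\mathbb E\sqrt X\ge\frac{(\mathbb EX)^{3/2}}{(\mathbb EX^2)^{1/2}}\ge\frac{\lambda}{\sqrt{1+\lambda}} .$$

Use $1+\lambda\le2n/H$ and sum over the groups. $\square$

**Lemma A.5 (Codes).** *Over an alphabet of size $q\ge2$ there are at least $q^{0.4m}$ words $w$ of length $m$ whose unit vectors $\xi=m^{-1/2}\sum_je_{(j,w_j)}$ have pairwise inner products at most $0.9$.*

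*Proof.* A Hamming ball of radius $m/10$ contains at most $2^{m/2}q^{m/10}\le q^{0.6m}$ words. Choose words greedily at mutual distance at least $m/10$. $\square$

## B Proofs of the Theorems

### B.1 Proof of Theorem 4.1 and Corollary 4.1

Let $\Delta=R-R_S$. The loss $f$ and the function $\Delta$ are $O(1)$-Lipschitz, and $\mathbb E\Delta(0)=0$. Hence $|\epsilon_{\rm gen}|\lesssim1$, and we may assume $\tau\le\sqrt n$.

**The chain.** Let $\delta_j=2^{-j}$ for $0\le j\le j_*=\lfloor\log_2\sqrt n\rfloor$. A *level-$j$ point* is a pair made of a member of $\mathcal N_{\delta_j}$ and a point of a fixed $\delta_j$-net of $\mathcal U$. The net has at most $(3/\delta_j)^p$ points. Level $-1$ contains only the origin.

By Lemma A.3, every execution has level-$j$ points $\omega_j$ within $O(\delta_j)$ of $(\hat u,x_T)$. Thus $\|\omega_j-\omega_{j-1}\|\le C\delta_j$ for a constant $C$. By (2),

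$$\|\hat\omega-\omega_{j_*}\|\lesssim n^{-1/2}+\sqrt Q,$$

and the term $\sqrt Q$ is absent in case (ii).

**One link.** Fix a level-$j$ point $\omega$ and a level-$(j-1)$ point $\omega'$, viewed as maps of the dataset. They depend on a fixed set $I$ of at most $2\sigma_{\delta_j}$ samples. Consider

$$\big(\Delta(\omega)-\Delta(\omega')\big)\,\mathbf 1\{\|\omega-\omega'\|\le C\delta_j\}.$$

This is a sum of $n$ terms, one for each sample, and each term is $O(\delta_j/n)$. The terms in $I$ contribute $O(\delta_j|I|/n)$, which is $O(\delta_j\sqrt{|I|/n})$ because $|I|\le n$. Given the samples in $I$, the other terms are independent and centered. By Hoeffding's lemma, their sum is sub-Gaussian with variance proxy $O(\delta_j^2/n)$.

**All links.** By the maximal inequality for sub-Gaussian variables, the expected largest absolute link at level $j$ is

$$\lesssim\delta_j\sqrt{\frac{p\log(3/\delta_j)+(k+1)\Lambda\sigma_{\delta_j}}{n}}\lesssim\delta_j\sqrt{\frac{p\log(3/\delta_j)}n}+\tau\sqrt{\frac{k+1}n}\,\Lambda^{3/2}.$$

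Summing over the $O(\Lambda)$ levels proves Theorem 4.1. $\square$

**Proof of Corollary 4.1.** The proof above used three facts:

- $\mathcal V$ is convex, compact and of bounded diameter.
- The loss $f$ is Lipschitz in the parameters.
- Each step is a projected subgradient step for a convex Lipschitz function of $v$ that depends in a Lipschitz way on a bounded message.

Take $p=0$ and $v=(v_1,\dots,v_{r+1})$, on the product of the unit balls. Let the message consist of all activations $a_j$ and all cut gradients $\zeta_j$. Its dimension is $2\sum_jk_j$. With the message held fixed, a backpropagation step is a subgradient step for

$$\sum_{j=1}^r\big\langle\zeta_j,\Psi_j(a_{j-1};z)v_j\big\rangle+\ell(v_{r+1},a_r;z),$$

which is convex in $v$. The three facts hold with constants depending only on $L$ and $r$. $\square$

### B.2 Proof of Theorem 4.2

The first $\lceil T/2\rceil$ rounds *read* the data. The remaining rounds *write* a vote $c$ into the model. They contain $J_2\ge J/3$ consecutive steps, and $J_2\ge7$ because $J\ge20$. We give three instances, one for each term of the bound.

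**Data.** A sample is a labeled sample with $H\le n$ groups, together with an independent tag that is uniform on $[1000n^4]$. Let $c$ be the majority vote over the distinct sample values drawn while reading, and define $D$ as in Lemma A.4.

In each round, a given index is drawn with probability at least $(1-1/e)\tilde M\min\{K,N\}/n$. It is therefore drawn while reading with probability at least $1/4$. Two tags coincide with probability at most $1/(2000n^2)$. Lemma A.4 now gives

$$\mathbb ED\ge\tfrac1{20}\sqrt{H/n},\qquad\mathbb E|D|\le50\,\mathbb ED. \tag{4}$$

**Steering the client.** Write $u=(\mu,x)$, with a scalar *register* $\mu$ and a *position* $x$. Suppose that for each $c$ we are given a path $x_c(0)=0,\dots,x_c(J_2)$. Its points have norm at most $3/4$, and its increments have norm at most $5\eta$.

Let $\varepsilon=\min\{\eta,1/(3J)\}$. Choose numbers $\theta_z\in(0,1/(2J))$, one for each sample value, that are linearly independent over $\mathbb Q$. We want the following motion.

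- While reading, $x=0$, and a step on sample $z$ adds $\varepsilon(1+\theta_z)$ to $\mu$.
- While writing, each step adds $\varepsilon$ to $\mu$, and $x$ follows $x_c$.

Under this motion, for both protocols and in every replica,

$$\mu/\varepsilon=j+\sum_z\pi_z\theta_z .$$

Here $j$ is the number of consecutive steps taken, and the $\pi_z\ge0$ are rational with $\sum_z\pi_z\le J$. The integer part of $\mu/\varepsilon$ determines $j$. Once reading has ended, the fractional part determines which values were drawn, and hence $c$.

Let $\mathcal P$ be the finite set of points that $u$ can visit under this motion, over all datasets and draws. It lies in the interior of $\mathcal U$. By the previous paragraph, the desired displacement $d(P,z)$ is a well-defined function of $P\in\mathcal P$ and $z$. It satisfies $\|d(P,z)\|\le7\eta$. At terminal points we set $d=0$.

Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $r_0>0$ be less than a quarter of the minimum distance in $\mathcal P$, and put $\chi_P(u)=\chi(\|u-P\|/r_0)$. Given an $O(1)$-Lipschitz function $F(u,v;z)$ that is convex in $v$, define

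$$f(u,v;z)=F\Big(u-\sum_P\chi_P(u)(u-P),\,v;\,z\Big)-\frac1\eta\sum_P\chi_P(u)\,\langle d(P,z),u-P\rangle. \tag{5}$$

This function is $O(1)$-Lipschitz and convex in $v$. At each $P\in\mathcal P$ we have $f(P,\cdot;z)=F(P,\cdot;z)$ and $\nabla_uf=-d(P,z)/\eta$. So the client performs the desired motion, while the server is trained on $F$.

**Instance 1: the client term.** Let $H=\min\{n,p-1\}$. The ball of radius $1/2$ in $\mathbb R^{p-1}$ contains $2^H$ points $P_c$ at mutual distance at least $1/4$. Let $x_c$ move at constant speed along the segment from $0$ to $P_c$. Its increments are at most $1/(2J_2)\le3\eta/2$. Take

$$F=\sum_{c\text{ misses }z}\big(\tfrac18-\|x-P_c\|\big)_+ .$$

The client outputs the scalar (5) and the server returns it. If $p=k$, the client may instead output $u$ and let the server evaluate (5). The final gap is $D/8$. By (4),

$$\epsilon_{\rm gen}\gtrsim\min\{1,\sqrt{p/n}\}.$$

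**Writing into the server.** The other two instances use $h(u;z)=u\in\mathbb R^k$ and ignore any further client coordinates. Both take

$$F=\max_e\big(r-\operatorname{dist}(u,B_e)-v_e\big)_++10^{-4}\Big(\max_{c\text{ misses }z}\langle\xi_c,v\rangle+x_1-1.95A\Big)_+ . \tag{6}$$

Here $e$ ranges over the server coordinates, the $B_e$ are closed sets, and $A\le1/4$. The $\xi_c$ are nonnegative unit vectors with pairwise inner products at most $0.9$. The function $F$ is convex in $v$ and $O(1)$-Lipschitz.

In both instances the path will use the first term to bring $v$ from $0$ to $A\xi_c$, while keeping $x_1\le0$ and $\|v\|\le A$. The second term is inactive during this time, so all replicas agree.

In the last $\lceil A/\eta\rceil$ steps, the path raises $x_1$ at constant speed from $0$ to $A$, with the first term inactive. These steps have total size at most $2A$, since $A\ge\eta$ in both instances. Only the true vote $c$ can activate the second term, because $0.9A+A<1.95A$. So in every replica, and after every averaging,

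$$v=A'\xi_c\qquad\text{with}\qquad(1-2\cdot10^{-4})A\le A'\le A .$$

The final gap is $10^{-4}(A'-0.95A)D$. By (4),

$$\epsilon_{\rm gen}\ge10^{-4}A\big(0.05\,\mathbb ED-2\cdot10^{-4}\,\mathbb E|D|\big)\gtrsim A\sqrt{H/n}. \tag{7}$$

**Instance 2: the step-size term.** Let

$$H=n,\qquad m=\min\{\lfloor J_2/2\rfloor,\lfloor1/(16\eta^2)\rfloor\},\qquad A=\eta\sqrt m .$$

The server coordinates are the pairs $e=(c,j)$ with $1\le j\le m$, and $\xi_c=m^{-1/2}\sum_je_{(c,j)}$. Let $B_{(c,j)}$ be the set of $u$ whose register takes a value that occurs at the $j$-th writing step with vote $c$. Choose $r>0$ smaller than every gap between distinct reachable register values.

The position stays at $0$ until the final rise. At writing step $j\le m$, the only positive entry in the first term of (6) is $e=(c,j)$. This coordinate moves from $0$ to $\eta$. At all other times the first term is inactive. So $v=A\xi_c$ after $m$ steps. The rise takes $\lceil\sqrt m\rceil\le m$ further steps, and $2m\le J_2$. By (7),

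$$\epsilon_{\rm gen}\gtrsim\min\{1,\sqrt Q\}.$$

**Instance 3: the cut term.** If $\tau<100$, Instance 1 already gives this term, since $k\le p$. If $\eta\tau>1$, then $Q=\eta\tau>1$ and Instance 2 gives constant error. So assume $\tau\ge100$ and $\eta\tau\le1$. Put

$$\kappa=\lceil1/(\eta\tau)\rceil,\qquad\rho=\kappa\eta\in[1/\tau,2/\tau],\qquad m=\lfloor\tau^2/64\rfloor,\qquad A=\rho\sqrt m\in[1/9,1/4].$$

The unit ball of $\mathbb R^{k-4}$ contains $q=2^{k-4}$ points $o_1,\dots,o_q$ at mutual distance at least $1/2$. Let $H=\min\{n,\lfloor0.4(k-4)m\rfloor\}$. Lemma A.5 assigns to each $c\in\{\pm1\}^H$ a word $w^c\in[q]^m$ and a unit vector $\xi_c$.

The position $x\in\mathbb R^{k-1}$ consists of the height $x_1$, two grid coordinates and $k-4$ offset coordinates. Take a square grid with spacing $\rho$ and $\lceil\sqrt m\rceil$ points on each side. Traverse it in serpentine order from the origin, and call its first $m$ points $G_1,\dots,G_m$. For $e=(j,\sigma)$, define

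$$B_e=\{u:\ x=(-\rho,\ G_j,\ 2\rho\,o_\sigma)\},\qquad r=\rho-\eta/2 .$$

We call these points *marks*. Distinct marks are at horizontal distance at least $\rho$. The first term of (6) is therefore inactive when $x_1\ge0$ and $v\ge0$. On the vertical line through a mark, only that mark can be active.

For $j=1,\dots,m$, the path spends $\kappa$ steps on each of four moves:

1. It travels at height $0$ to the point above the mark $e=(j,w^c_j)$.
2. It descends to the mark at $\eta$ per step.
3. It waits there.
4. It returns to height $0$ at $\eta$ per step.

Every increment has norm at most $5\eta$. On the vertical line, $r-\operatorname{dist}(u,B_e)-v_e$ is an odd multiple of $\eta/2$, so it is never zero. Each step at which it is positive adds $\eta$ to $v_e$. Hence $v_e$ ends at exactly $\rho$. After all $m$ symbols, $v=A\xi_c$.

Writing and the final rise take at most $5\kappa m\le10\tau/(64\eta)\le J/3$ steps. Any spare steps are spent at height $0$ before the rise. Throughout, $\|x\|\le\sqrt7A\le3/4$. Since $H\gtrsim\min\{n,k\tau^2\}$, (7) gives

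$$\epsilon_{\rm gen}\gtrsim\min\{1,\tau\sqrt{k/n}\}.$$

All hidden constants in this subsection are absolute. Taking the best of the three instances proves Theorem 4.2. $\square$

### B.3 Proof of Theorem 4.3

Given $H$, put $m=3H$, $s=1/(4\sqrt H)$, $\eta=s/K$ and $A=s\sqrt m=\sqrt3/4$. Lemma A.5 with $q=2$ gives a word $w^c$ and a unit vector $\xi_c$ for every $c\in\{\pm1\}^H$.

There are $2m$ *writer* clients. Writer $(j,\sigma)$ holds a deterministic sample with loss $-\langle e_{(j,\sigma)},v\rangle$. Selecting the $m$ writers $(j,w^c_j)$ once each adds $A\xi_c$ to $v$.

For a labeled sample $z$, define

$$C_z=\{v:\ \langle\xi_c,v\rangle\le0.95A\ \text{ for every $c$ that misses }z\},\qquad\psi_z=\tfrac12\operatorname{dist}(\cdot,C_z)^2 .$$

The function $\psi_z$ is convex, $1$-smooth and $1$-Lipschitz on $\mathcal V$. Suppose the writer coordinates of $v$ equal $A\xi_c$. If $c$ misses $z$, the projection onto $C_z$ changes them to $0.95A\xi_c$, so $\psi_z(v)=A^2/800$. Otherwise $\psi_z(v)=0$.

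**(i)** Each of the other $n'=n-6H\ge n/2$ clients holds an independent labeled sample with loss $\psi_z$. The rule computes the majority vote $c$ of these samples and selects the writers of $c$. Then $\tau=ms\le\sqrt H$. Lemma A.4, applied to the $n'$ samples, gives

$$\epsilon_{\rm gen}=\frac{n'}n\cdot\frac{A^2}{800}\,\mathbb ED\gtrsim\sqrt{H/n}.$$

**(ii)** Let $H=\lfloor n/7\rfloor$. For $g=1,\dots,H$, *reader* $g$ holds $z=(g,y_g)$ with $y_g$ uniform. Its loss is $\psi_z-\langle e_z,v\rangle$, where the $e_z$ are new coordinates. Any leftover clients have constant loss $-10$.

The *target run* selects the readers in order, and then the writers of $c=(y_1,\dots,y_H)$. It has $4H\le n$ hand-offs and $\tau=\sqrt H$, and it keeps $\|v\|\le1/2$. The vector $c$ misses no training sample, and $\langle\xi_{c'},v\rangle\le0.9A$ for $c'\ne c$. So for every training sample $z$, the function $\psi_z$ vanishes near every iterate.

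Over all label vectors, the target iterates form a finite set. Each of them determines the samples used so far, and hence the client that is due next. Choose smooth, compactly supported functions $b_z$ that are constant near each target iterate. The constant is $1$ if the iterate is a hand-off point and $z$ is a possible sample of the client due next. Otherwise it is $0$.

Let $B$ bound the norms of the Hessians of the $b_z$. Add $\varepsilon(b_z+B\|v\|^2/2)$ to every reader and writer loss. For small $\varepsilon>0$, the losses remain convex, $2$-smooth and $O(1)$-Lipschitz.

We claim that for small $\varepsilon$ the highest-loss rule makes the target selections. Argue by induction over the steps. So far the iterates have stayed in the neighborhoods where the $b_z$ are constant, and each step has had the form

$$v\leftarrow(1-\eta\varepsilon B)v+\eta e_z .$$

The coordinates of unvisited clients are therefore exactly zero. At a hand-off, these clients have equal losses apart from the term $\varepsilon b_z$, which favors the client due next. Visited clients have losses lower by at least $s/2$. So the rule selects the client due next, and the claim follows.

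At the final point, $c$ misses a fresh sample of each reader with probability $1/2$. The linear terms make a nonnegative contribution to the gap. Hence

$$\liminf_{\varepsilon\to0}\epsilon_{\rm gen}\ge\frac Hn\cdot\frac{A^2}{1600},$$

which is bounded below by an absolute constant. Fix a small enough $\varepsilon$. $\square$
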